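# A Short Proof that SAM+ is Approximately Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of learning a stochastic planning model from demonstrations. The main theorem of Juba and Stern (2022) states that the interval model learned by their algorithm, SAM+, supports policies that reach the goal nearly as often as the demonstrations do. We prove this with two short lemmas and the Cauchy–Schwarz inequality. The proof does not sort actions or literals by frequency, and it needs no separate analysis of preconditions. It also lowers the sample size from order $|A|^2|F|^3L^2/\epsilon^4$ to order $|A||F|^2L/\epsilon^2$, up to logarithmic factors. The original statement leaves the confidence parameter of SAM+ unspecified, and we prove the whole statement for an explicit choice of it. For the choice made in the original proof, we establish the maximin guarantee and show that the clause about real execution can fail.

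## Introduction

A planner needs a model of what its actions do. When actions have random effects and experiments are risky, it is natural to estimate this model from recorded executions. The SAM+ algorithm (Juba and Stern 2022) does so by attaching a confidence interval to each possible effect. Planning against the worst case in these intervals is cautious, and one must show that the caution costs little. This property is called *approximate completeness*, and it is the subject of Juba and Stern's Theorem 3.

Their proof has several stages. It discards rarely used actions and shows that the others are observed often. For each remaining action it separates rare literals from frequent ones, once for preconditions and once for effects. It then modifies the demonstrator's policy to avoid everything discarded, and compares trajectory probabilities. This takes two auxiliary definitions, four lemmas, and three error parameters.

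We replace these stages with one number for each action–literal pair, its *width*, and show that

(i) the width bounds the error of the learned interval, and

(ii) the widths bound the probability that a pessimistic simulation departs from a real run.

The same calculation covers pairs that are observed often, rarely, or never. Preconditions are covered too, because an action that violates a learned precondition involves a pair whose interval is all of $[0,1]$.

One point in the statement needs care. The theorem promises both a large maximin value in the learned model and a large success probability in the real domain, but it does not name the parameter passed to SAM+. The original proof uses $\delta/(2|F||A|)$ and derives the second promise from a safety theorem that applies a fixed-sample bound to a random number of samples. We show that the second promise is false in general for that parameter. With the parameter $(\delta/m)^2$, where $m$ is the number of trajectories, both promises hold with the original algorithm, sample size, and confidence.

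## Background and Problem Definition

A domain has nonempty finite sets $F$ of fluents and $A$ of actions. A state contains exactly one of the literals $f,\neg f$ for each $f\in F$. An action is applicable in the states that contain its preconditions. A *factor* is a pair $j=(a,\ell)$ of an action and a literal, so there are $d=2|F||A|$ factors.

We work under the independent effects assumption of Juba and Stern. Applying $a$ in a state $s$ *tests* the $|F|$ factors $j=(a,\ell)$ with $\ell\notin s$. Each test independently makes its literal true with an unknown probability $q_j$, and otherwise leaves it false.

A problem $\Pi$ consists of a start state and a goal. A policy $\pi$ maps states to actions and has a stopping condition, which may depend on the trajectory so far. Choosing an inapplicable action also ends a run. A run *solves* $\Pi$ if it visits a goal state.

A *demonstration* is obtained by drawing $(\Pi,\pi)$ from a fixed distribution and running $\pi$ in the real domain. Let $p$ be the probability that it solves $\Pi$, let $L<\infty$ be its expected length, and let $X_j$ be the number of times it tests $j$. Then

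$$\sum_j \mathbb E X_j=|F|L. \tag{1}$$

We write $B=|A||F|^2L$.

### The SAM+ Algorithm

SAM+ receives $m\ge1$ independent demonstrations and a parameter $\eta\in(0,1)$. Put $\lambda=\ln(2/\eta)$. Let $N_j$ be the total number of tests of $j$ in the data, and $\hat q_j$ the fraction that made the literal true. The learned model $M_\eta$ gives $j$ the following interval, clipped to $[0,1]$:

$$K_j=\begin{cases}[0,1] & \text{if } N_j=0,\\ [0,\ \ln(1/\eta)/N_j] & \text{if } N_j>0 \text{ and } \hat q_j=0,\\ \hat q_j\pm\sqrt{\lambda/(2N_j)} & \text{otherwise.}\end{cases}$$

Since $\min(1,x)\le\sqrt x$, whenever $N_j>0$ we have

$$K_j\subseteq \hat q_j\pm\sqrt{\lambda/N_j}. \tag{2}$$

The learned preconditions of $a$ are the literals that held every time $a$ was applied, that is, those $\ell$ with $N_{(a,\ell)}=0$. They include the real preconditions. The model is *safe* if $q_j\in K_j$ for every $j$.

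### The Guarantee

A policy $\pi$ has three values on a problem $\Pi$.

- The *real value* $V(\Pi,\pi)$ is its success probability in the real domain.
- The *worst-case value* $V_{\min}(\Pi,\pi)$ is its least success probability over models that have the learned preconditions and take their factor probabilities from the intervals $K_j$. It will not matter whether these probabilities may vary with the state.
- The *lower value* $V_{\rm low}(\Pi,\pi)$ is Juba and Stern's lower bound on $V_{\min}$. Give a test of $j$ weight $\min K_j$ if the literal becomes true, and $1-\max K_j$ otherwise. Multiply the weights along a trajectory, and sum over the successful trajectories of $\pi$, cut at their first goal state.

A trajectory that violates a learned precondition tests a factor with $K_j=[0,1]$, so it automatically has weight zero. Comparing trajectories term by term gives

$$V_{\rm low}\le V_{\min},\qquad\text{and}\qquad V_{\min}\le V\ \text{ if $M_\eta$ is safe.} \tag{3}$$

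The two conclusions of Juba and Stern's theorem are as follows.

**(C1)** The expected maximin success probability, $\mathbb E_\Pi\max_\pi V_{\min}(\Pi,\pi)$, is at least $p-\epsilon$.

**(C2)** If $\hat\pi_\Pi$ maximizes $V_{\rm low}(\Pi,\cdot)$, or maximizes $V_{\min}(\Pi,\cdot)$, then $\mathbb E_\Pi V(\Pi,\hat\pi_\Pi)\ge p-\epsilon$.

Part (a) below is their theorem with the parameter made explicit. Part (b) treats the parameter used in their proof.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and*

$$m\ge\frac{4096|A|^2|F|^3L^2}{(1-\epsilon)^4\epsilon^4}\ln\frac{4|F||A|}{\delta}. \tag{4}$$

*(a) For $\eta=(\delta/m)^2$, both (C1) and (C2) hold with probability at least $1-2\delta$.*

*(b) For $\eta=\delta/d$, with probability at least $1-\delta$, (C1) holds and so does (C2) if the model is safe.*

### Concentration Bounds

We use two standard inequalities. The first is the Chernoff bound (Dubhashi and Panconesi 2009, Theorem 1.1): if a sum of independent $[0,1]$-valued variables has mean $\mu$, it falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

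The second is Hoeffding's inequality in maximal form (Hoeffding 1963; Howard et al. 2020). If $\bar Y_k$ is the average of the first $k$ terms of an i.i.d. Bernoulli$(q)$ sequence, then for real $n,t>0$,

$$\Pr\big[\,|\bar Y_k-q|\ge t\text{ for some }k\ge n\,\big]\le 2e^{-2nt^2}. \tag{5}$$

Indeed, by Hoeffding's lemma the two processes $\exp(\pm4tk(\bar Y_k-q)-2t^2k)$ are nonnegative supermartingales starting at 1. The event in (5) forces one of them to reach $e^{2nt^2}$, and by Ville's inequality each does so with probability at most $e^{-2nt^2}$.

To apply (5), we generate the training data by letting successive tests of $j$ read successive terms of an i.i.d. Bernoulli$(q_j)$ sequence, with independent sequences for different factors. Then $\hat q_j$ is the average of the first $N_j$ terms.

## A Factor-by-Factor Analysis of SAM+

We begin with safety, which is needed only for (C2). We then prove completeness with an improved sample size, and check that (4) is at least as large.

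### The Learned Intervals are Probably Correct

Since $N_j$ is random, we take a union bound over its possible values.

**Theorem 2** (Safety)**.** *If $\delta\in(0,1)$, $m\ge16B$, and $\eta=(\delta/m)^2$, then $M_\eta$ is safe with probability at least $1-\delta$.*

*Proof.* Fix $j$ and $k\ge1$, and consider the interval computed from the first $k$ terms of the sequence for $j$. It can miss $q_j$ in two ways. Either the average deviates by more than $\sqrt{\lambda/(2k)}$, which has probability at most $\eta$ by (5), or $q_j>\ln(1/\eta)/k$ and all $k$ terms are zero, which has probability at most $e^{-kq_j}\le\eta$.

Let $n=2m|F|L/\delta$. By (1) and Markov's inequality, all $N_j$ are at most $n$ except with probability $\delta/2$. The probability of a miss for some $j$ and some $k\le n$ is at most $2\eta dn=8B\delta/m\le\delta/2$. □

### The Learned Model is Approximately Complete

**Theorem 3** (Approximate completeness)**.** *Let $\epsilon,\eta\in(0,1)$ and*

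$$m\ge\frac{64|A||F|^2L}{\epsilon^2}\ln\frac2\eta .$$

*With probability at least $1-d\eta$, (C1) holds and so does (C2) if $M_\eta$ is safe.*

The proof rests on the following quantity, which does not depend on the training data.

**Definition 1.** *The* width *$w_j$ of a factor $j$ is the largest $w\in[0,1]$ such that*

$$\mathbb E\min(1,w^2X_j)\le 8\lambda/m. \tag{6}$$

The left side is continuous in $w$ and vanishes at $0$. So $w_j$ exists and is positive, and it satisfies (6) with equality if $w_j<1$. Without the minimum, equality would give the familiar error scale $\sqrt{8\lambda/\mathbb E N_j}$. The minimum discounts rare, long demonstrations, which can make $\mathbb E N_j$ large while $N_j$ is usually small.

We first show that the width bounds the error of the learned interval.

**Lemma 1.** *With probability at least $1-d\eta$, for every $j$ there is an interval $I_j$ of length $w_j$ that contains both $K_j$ and $q_j$.*

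*Proof.* Fix $j$. If $w_j=1$, take $I_j=[0,1]$. Otherwise, the sum of $\min(1,w_j^2X_j)$ over the $m$ demonstrations has mean $8\lambda$ and never exceeds $w_j^2N_j$. By the Chernoff bound, except with probability $e^{-\lambda}$,

$$N_j\ge n:=4\lambda/w_j^2 .$$

By (5), except with probability $2e^{-2\lambda}\le e^{-\lambda}$, every average of $k\ge n$ initial terms of the sequence for $j$ is within $w_j/2$ of $q_j$. When both events hold, $I_j=\hat q_j\pm w_j/2$ contains $q_j$, and it contains $K_j$ by (2). Each of the $d$ factors thus fails with probability at most $2e^{-\lambda}=\eta$. □

Next, we bound what the demonstrator's own policy loses in such a model.

**Lemma 2.** *Fix training data for which the intervals $I_j$ of Lemma 1 exist. Then, over a fresh demonstration,*

$$\mathbb E\,V_{\rm low}(\Pi,\pi)\ge p-2\sum_j\mathbb E\min(1,w_jX_j).$$

*Proof.* Generate the demonstration by drawing an independent uniform $U\in[0,1]$ at each test of a factor $j$, and making the literal true if $U<q_j$. Use the same draws for a *pessimistic run*, which makes the literal true if $U<\min K_j$, leaves it false if $U>\max K_j$, and aborts if $U\in K_j$. By definition of the weights, this run solves $\Pi$ with probability $V_{\rm low}(\Pi,\pi)$.

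Call a test of $j$ in the demonstration *bad* if $U\in I_j$. Any other draw lies on the same side of $q_j$ and $K_j$, so the two runs coincide if no test is bad. Whether a $k$th test of $j$ takes place is decided before its draw. Hence it takes place and is bad with probability at most $w_j\Pr[X_j\ge k]$. The probability that some test of $j$ is bad is therefore at most

$$\Pr[X_j>1/w_j]+\sum_{1\le k\le 1/w_j}w_j\Pr[X_j\ge k].$$

The first term is at most $\mathbb E\min(1,w_jX_j)$. So is the second, which equals $w_j\,\mathbb E\min(X_j,\lfloor1/w_j\rfloor)$. Summing over $j$ proves the claim. □

It remains to add up the losses.

*Proof of Theorem 3.* Assume the event of Lemma 1. Every integer $x\ge0$ satisfies $\min(1,wx)^2\le x\min(1,w^2x)$. So the Cauchy–Schwarz inequality, followed by (1) and (6), gives

$$\sum_j\mathbb E\min(1,w_jX_j)\le\sqrt{\sum_j\mathbb EX_j}\ \sqrt{\sum_j\mathbb E\min(1,w_j^2X_j)}\le\sqrt{|F|L\cdot\frac{8d\lambda}{m}}=4\sqrt{\frac{B\lambda}{m}}\le\frac\epsilon2 .$$

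By Lemma 2, $\mathbb E\,V_{\rm low}(\Pi,\pi)\ge p-\epsilon$. By (3), either choice of $\hat\pi_\Pi$ satisfies $V_{\min}(\Pi,\hat\pi_\Pi)\ge V_{\rm low}(\Pi,\pi)$, which gives (C1). If the model is safe, then also $V(\Pi,\hat\pi_\Pi)\ge V_{\min}(\Pi,\hat\pi_\Pi)$, which gives (C2). □

### The Original Sample Size Suffices

Theorem 1 now follows by comparing sample sizes.

*Proof of Theorem 1.* If $L<\epsilon$, a demonstration takes no action with probability at least $1-\epsilon$. The start state then satisfies the goal with probability at least $p-\epsilon$, so (C1) and (C2) hold for any data.

Suppose $L\ge\epsilon$. Put $u=B/\epsilon^2\ge|A||F|^2$ and $\lambda_0=\ln(2d/\delta)>1$. Then (4) gives

$$m\ge4096\,u^2\lambda_0/|F|\ge4096\,u^{3/2}\lambda_0 .$$

Theorem 3 requires only $m\ge64u\lambda$. For $\eta=\delta/d$ we have $\lambda=\lambda_0$, which proves (b).

For $\eta=(\delta/m)^2$ we have $\lambda\le2\lambda_0+2\ln m$. Using $u\le m^{2/3}/256$ and $\ln m\le\frac32m^{1/3}$,

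$$64u\lambda\le128u\lambda_0+128u\ln m\le\frac m{32}+\frac{3m}4<m .$$

Also $m\ge d$ and $m\ge16B$. So Theorem 3 applies with failure probability $d\eta\le\delta$, and Theorem 2 applies with failure probability $\delta$. This proves (a). □

## SAM+ with a Fixed Confidence Parameter

The proof is complete, and this section only explains the choice of $\eta$. The safety condition in Theorem 1(b) cannot be removed, and no parameter that depends only on $\delta$, $|F|$, and $|A|$ guarantees (C2). The example also contradicts the safety claim in Juba and Stern's Theorem 2. It uses a history-dependent stopping condition, as their footnote 2 allows.

**Theorem 4** (Failure of a fixed parameter)**.** *Let $\delta=1/10$ and fix any $\eta\in(0,1)$. There are a domain with $|F|=|A|=4$, a distribution of demonstrations, and $\epsilon,m$ satisfying (4) such that, with probability greater than $3\delta$, $M_\eta$ is unsafe and (C2) fails.*

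*Proof.* Let $\bar Y_k$ be the average of the first $k$ terms of a sequence of fair bits, and let $Z_k=\bar Y_k-8\sqrt{\lambda/k}$. The law of the iterated logarithm implies that $\limsup_k\sqrt k(\bar Y_k-\frac12)=\infty$ almost surely, so almost surely some $Z_k$ exceeds $\frac12$. We can therefore fix $n$ and $\epsilon\in(0,\frac14)$ such that, with probability at least $0.9$, $Z_k>\frac12+3\epsilon$ for some $k\le n$. Any such $k$ is at least 2, since $Z_1<0$.

The fluents are $g,r,h_1,h_2$, and we write a state by listing its true fluents. Actions $a$ and $b$ require $r$ and make it false. They make $g$ true with probabilities $\frac12+2\epsilon$ and $\frac12$, respectively. For $i=1,2$, action $c_i$ requires $h_i$ and leads surely to the state $\{r,h_{3-i}\}$. There are two problems.

- The *ordinary* problem has probability $1-1/m$, start state $\{r\}$, and goal $g$. Only one step is possible, and the demonstrator takes $a$.
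- The *practice* problem has probability $1/m$, start state $\{r,h_1\}$, and the unreachable goal $h_1\wedge h_2$. The demonstrator alternates $b$ with the applicable $c_i$. It computes $Z_k$ from the outcomes for $g$ of its first $k$ uses of $b$, and stops once $Z_k>\frac12+3\epsilon$ or $k=n$.

Here $L\le1+2n/m$ and $p=(1-1/m)(\frac12+2\epsilon)$. For large $m$, (4) holds and $p-\epsilon>\frac12$. Consider the event that the data contain exactly one practice run, that it ends with $Z_k>\frac12+3\epsilon$, and that $\hat q_{(a,g)}<\frac12+3\epsilon$. Its probability is at least $0.9/e-o(1)$, which exceeds $0.3$ for large $m$.

On this event, each of the four factors that $b$ tests in $\{r\}$ has been tested at least $\lfloor k/2\rfloor\ge k/4$ times. By (2), the four weights of the transition from $\{r\}$ to $\{g\}$ under $b$ are within $2\sqrt{\lambda/k}$ of $\bar Y_k,1,1,1$. So on the ordinary problem, taking $b$ has lower value at least $Z_k>\frac12+3\epsilon$. Its real value is $\frac12$, so the model is unsafe by (3).

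Taking $a$ has worst-case value at most $\hat q_{(a,g)}<\frac12+3\epsilon$, because the empirical frequencies lie in the learned intervals. Both criteria in (C2) therefore select $b$, and the real success probability is at most $\frac12<p-\epsilon$. □

## Related Work

The setting, the algorithm, the lower value, and the target theorem are due to Juba and Stern (2022), and theirs is the only earlier proof of that theorem that we know of. Their work extends safe learning of deterministic action models (Stern and Juba 2017; Juba, Le, and Stern 2021). Deng and Juba (2026) obtain safety and approximate completeness for effect distributions of small support, which is a different model class with its own algorithm. In offline reinforcement learning, Uehara and Sun (2021) analyze pessimistic planning in factored MDPs, but with confidence sets different from those of SAM+.

Our tools have precedents in reinforcement learning. Lemma 2 is a coupling form of the simulation lemma (Kearns and Singh 2002; see Kearns and Koller 1999 for factored models). Reading outcomes from pre-drawn sequences is a standard device (Lattimore and Szepesvári 2020). So are summing confidence widths by concavity of the square root and taking a union bound over visit counts (Jaksch, Ortner, and Auer 2010). The closest idea to Definition 1 that we know is in Li, Wang, and Yang (2021), who measure coverage by quantiles of the number of visits in a trajectory. We use a truncated mean instead, chosen so that the same expression serves in both the Chernoff bound and the Cauchy–Schwarz step.

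The failure of fixed-sample confidence intervals under adaptive stopping is classical. Kueffner et al. (2026) exhibit it for the statistical verification of MDPs. Theorem 4 adapts this phenomenon to a fixed number of independent demonstrations.

## Conclusion and Future Work

Approximate completeness of SAM+ follows from one width per factor, one coupling, and the Cauchy–Schwarz inequality. The argument assumes only a finite expected trajectory length, and it gives a sample size linear in that length, up to logarithmic factors. The guarantee carries over to real execution when the confidence parameter accounts for the random number of observations.

We have not shown that the bound in Theorem 3 is optimal. Would variance-sensitive intervals reduce it? Can widths be defined in the same way for lifted actions or correlated effects? These questions remain for future work.
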